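\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{corollary}{\textbf{Corollary}}[theorem]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bi}{\mathbf{i}}

\begin{document}
\title{Averaging and Counting Show that Shallow Sigmoid Networks
Perfectly Classify Separable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knowing how large a classifier must be is a basic question in the design of
neural networks. Min and Chung proved that sigmoid networks of explicit size
classify without error any distribution that is separable with a margin, using
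two layers for one projection and four layers for several. This paper gives
simpler proofs of both theorems, with the same architectures, parameter counts
and constants. The 2-layer network is exactly the average of a staircase
function under logistic noise, so its error is controlled by one tail
probability. The 4-layer theorem reduces to fitting a finite set, because
counting boundaries shrinks each region of the data to a point. The argument
also gives the optimal scaling factor for classification by the 2-layer
network, which does not depend on the number of intervals.
\end{abstract}

\section{Introduction}

When data have geometric structure, one can hope to write down a classifier
and its size without any training. Min and Chung~\cite{minchung} did this for
distributions whose label is determined by the intervals into which some
linear projections of the input fall, with no data near the ends of the
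intervals. They proved two theorems: one for a single projection and a 2-layer
network with explicit weights \cite[Thm.~II.1]{minchung}, and one for $n$
projections and a 4-layer network \cite[Thm.~III.2]{minchung}. Our aim is to
prove both in full, with fewer steps and no outside results.

For one projection, the main idea is to read the sigmoid as a distribution
function. The network then outputs the expected target of a noisy copy of the
projected input, and the noise matters only when it exceeds the margin
(Sec.~\ref{sec:one}). For $n$ projections, we build the last two layers first,
for a finite dataset with one point per region. They are accurate on an open
set around each point, so the first two layers only have to converge to these
points. Plain sums of sigmoids do so (Sec.~\ref{sec:many}).

The first idea also shows that classification needs little saturation. For
$k$ intervals and margin $\delta$, the scaling factor used for classification
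in~\cite{minchung} is at least $\log(2\sqrt{k})/\delta$. We show that
$(\log 3)/\delta$ suffices for every $k$, and that the constant $\log 3$
cannot be lowered for this network. All logarithms are natural.

\subsection{Prior Work}

The only earlier proofs of the two theorems that we know are those
in~\cite{minchung}. The 2-layer proof there inverts the matrix of saturated
hidden outputs, bounds the deviation of each neuron from saturation, and passes
the vector of deviations through the output layer. That proof is not long. We
replace these steps by one identity and one tail bound.

The larger saving is in the 4-layer theorem. Its proof in~\cite{minchung}
introduces $n$ relabeled distributions, applies the 2-layer theorem to each,
and divides an error budget among them. It numbers the regions by a mixed-radix
bijection, checks with Bayes' rule that the distribution of the intermediate
output is separable, and applies the 2-layer theorem again. Our proof applies
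that theorem once, to a finite set. It needs no error budget, no mixed-radix
numbering and no conditional probabilities.

The architectures and the 2-layer weights are those of~\cite{minchung}, and so
is the plan of identifying the region before assigning the label. Our tools are
also classical. Sums of sigmoids weighted by successive differences appear in
constructive approximation~\cite{llanas,costarelli}; see~\cite{bryant} for a
formalization, which also estimates neuron by neuron. Cutting a logistic random
variable at ordered thresholds is the ordered logit model of
statistics~\cite{mccullagh}. Projecting a finite set onto a generic direction
is standard in interpolation by networks~\cite{sontag,llanas}, and sums of
shifted sigmoids are used as soft quantizers~\cite{yang}. Our contribution is
to combine these tools into shorter proofs.

\section{Classification of Separable Data by Averaging}\label{sec:one}

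In this section, we treat one projection. Let $\X\subset\R^d$ be the input set
and $\Y=[1:c]=\{1,\dots,c\}$ the label set.

\begin{definition}[\cite{minchung}]\label{def:one}
A distribution $D$ on $\X\times\Y$ is $k$-separable with $\delta$-margin,
$\delta>0$, if there are a unit vector $a\in\R^d$, boundaries
$b_1<\dots<b_{k+1}$ and labels $y_1,\dots,y_k$ with the following property.
For the regions
\[
\X_i=\{x\in\X: b_i+\delta<a^Tx<b_{i+1}-\delta\},
\]
a sample $(x,y)\sim D$ almost surely has $x\in\X_i$ and $y=y_i$ for some
$i\in[1:k]$.
\end{definition}

This merges the two conditions of~\cite{minchung}, namely that the regions
carry all the probability and that the label is almost surely constant on each.
A region of probability zero is given any label.

With the sigmoid $\rho(t)=1/(1+e^{-t})$, a 2-layer network is a map
\begin{equation}\label{eq:net}
g(x)=\sum_{l=1}^k v_l\,\rho\big(\gamma(a^Tx-b_l)\big),\qquad v_l\in\R^m .
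\end{equation}
Its parameters are the $d+(m+1)k$ numbers in $\gamma a$, $(\gamma b_l)_l$ and
$(v_l)_l$. The scaling factor $\gamma$ is called $c_s$ in~\cite{minchung}. Let
$W$ be the $k\times m$ matrix with rows $v_l^T$, and let $w_1,\dots,w_m$ be its
columns.

\begin{theorem}\label{thm:one}
{\it Let $D$ be as in Def.~\ref{def:one}, let $f:\Y\to\R^m$ be any map, and let
$\epsilon>0$. In~\eqref{eq:net} take $v_1=f(y_1)$,
$v_l=f(y_l)-f(y_{l-1})$ for $l\ge2$, and
\begin{equation}\label{eq:gamma}
\gamma=\frac1\delta\log\frac{\sqrt{k}\,\max_j\|w_j\|_2}{\epsilon}
\end{equation}
(take $\gamma=0$ if $W=0$). Then
\begin{equation}\label{eq:point}
\|g(x)-f(y_i)\|_\infty\le\epsilon\quad\text{for all $i$ and all $x\in\X_i$}.
\end{equation}
In particular, $\PP_{(x,y)\sim D}(\|g(x)-f(y)\|_\infty>\epsilon)=0$.}
\end{theorem}

\begin{IEEEproof}
The staircase $F(t)=\sum_{l\le k:\,b_l<t}v_l$ telescopes to $f(y_i)$ on
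$(b_i,b_{i+1})$. Suppose $\gamma>0$, and let $U$ be a random variable with
distribution function $u\mapsto\rho(\gamma u)$. Since $U$ is symmetric,
$\rho(\gamma(t-b_l))=\PP(b_l<t+U)$. Hence
\begin{equation}\label{eq:avg}
g(x)=\mathbb{E}\,F(a^Tx+U).
\end{equation}
Let $x\in\X_i$. Then $F(a^Tx+U)=f(y_i)$ unless $U>\delta$ or $U<-\delta$, and
each of these events has probability $q=1/(1+e^{\gamma\delta})$. The first can
only add terms with $l>i$ to the sum defining $F$, and the second can only
remove terms with $l\le i$. Therefore
\[
|g_j(x)-f_j(y_i)|\le q\|w_j\|_1
\le e^{-\gamma\delta}\sqrt{k}\,\|w_j\|_2\le\epsilon .
\]

In the remaining case $\gamma\le0$, we have
$\|w_j\|_1\le\sqrt{k}\,\|w_j\|_2\le\epsilon$. This suffices, since $g_j(x)$ and
$f_j(y_i)$ are both linear combinations of the entries of $w_j$ with
coefficients in $[0,1]$.
\end{IEEEproof}

For classification, let $f$ be the one-hot encoding, so that $m=c$, and predict
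the label with the largest output. Any $\epsilon<1/2$ in Thm.~\ref{thm:one}
gives perfect classification. The identity~\eqref{eq:avg} gives it with a
scaling factor that is free of $k$.

\begin{corollary}\label{cor:one}
{\it Let $D$ be $k$-separable with $\delta$-margin and let $f$ be the one-hot
encoding. For every $\gamma\ge(\log3)/\delta$, the network~\eqref{eq:net} with
the weights $v_l$ of Thm.~\ref{thm:one} classifies $(x,y)\sim D$ correctly with
probability one. It has $d+(c+1)k$ parameters.}
\end{corollary}

\begin{IEEEproof}
Each value of $F$ is zero or a one-hot vector, so by~\eqref{eq:avg} the outputs
are nonnegative and sum to at most $1$. For $x\in\X_i$, the output for $y_i$ is
at least
\[
\PP(b_i<a^Tx+U<b_{i+1})>\PP(|U|\le\delta)=1-2q\ge\tfrac12 .
\]
It therefore exceeds every other output.
\end{IEEEproof}

\subsection{Tightness of the Scaling Factor}

We give an example showing that $\log3$ is the best constant in
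Cor.~\ref{cor:one}. Let $0<\gamma<(\log3)/\delta$, and choose $\beta$ with
$\delta<\beta<(\log3)/\gamma$. On the real line take the boundaries
$-L,-\beta,\beta,L$ with $L>\beta+2\delta$, and the labels $1,2,1$. The uniform
distribution on the three labeled midpoints is $3$-separable with
$\delta$-margin. At the point $x=0$, whose label is $2$,
\[
g_2(0)=1-\frac{2}{1+e^{\gamma\beta}}<\frac12,\qquad
g_1(0)=\rho(\gamma L)-g_2(0).
\]
For large $L$ we get $g_1(0)>g_2(0)$, so this point is misclassified.

\section{Extension to Several Projections by Counting}\label{sec:many}

We now let the label depend on $n$ projections.

\begin{definition}[\cite{minchung}]\label{def:many}
A distribution $D$ on $\X\times\Y$ is $(k_1,\dots,k_n)$-separable with
$\delta$-margin, $\delta>0$, if there are unit vectors $a_s\in\R^d$ and
boundaries $b_{s,1}<\dots<b_{s,k_s+1}$ for $s\in[1:n]$, and labels $y_\bi$ for
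$\bi\in I=\prod_{s}[1:k_s]$, with the following property. For the regions
\[
\X_\bi=\{x\in\X: b_{s,i_s}+\delta<a_s^Tx<b_{s,i_s+1}-\delta\ \ \forall s\},
\]
a sample $(x,y)\sim D$ almost surely has $x\in\X_\bi$ and $y=y_\bi$ for some
$\bi\in I$.
\end{definition}

Put $K=|I|=\prod_s k_s$. The 4-layer architecture of~\cite{minchung} is a
composition $g=G\circ p$ with $p=(p^1,\dots,p^n)$. Here each $p^s:\R^d\to\R$
has the form~\eqref{eq:net} with $k_s$ hidden neurons, and $G:\R^n\to\R^m$ has
the form~\eqref{eq:net} with $K$ hidden neurons.

We let $p^s$ count the boundaries below $a_s^Tx$, by setting all its output
weights to $1$:
\begin{equation}\label{eq:count}
p^s(x)=\sum_{l=1}^{k_s}\rho\big(\lambda(a_s^Tx-b_{s,l})\big).
\end{equation}
This shrinks each region to its own index, viewed as a point of $\R^n$.

\begin{lemma}\label{lem:count}
{\it As $\lambda\to\infty$, $p(x)\to\bi$ uniformly for $x\in\X_\bi$.}
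\end{lemma}

\begin{IEEEproof}
The first $i_s$ terms of~\eqref{eq:count} lie in $(\rho(\lambda\delta),1)$, and
the others lie in $(0,\rho(-\lambda\delta))$. These intervals shrink to $1$ and
to $0$.
\end{IEEEproof}

It remains to fit the $K$ labeled points $(\bi,y_\bi)$.

\begin{theorem}\label{thm:many}
{\it Let $D$ be as in Def.~\ref{def:many}, let $f:\Y\to\R^m$ be any map, and
let $\epsilon>0$. There is a 4-layer network $g=G\circ p$ with
\[
n(d+1)+2\sum_{s=1}^nk_s+(m+1)\prod_{s=1}^nk_s
\]
parameters such that $\PP_{(x,y)\sim D}(\|g(x)-f(y)\|_\infty>\epsilon)=0$.}
\end{theorem}

\begin{IEEEproof}
Finitely many hyperplanes do not cover $\R^n$, so there is a unit vector $u$
for which the $K$ numbers $u^T\bi$ are distinct. Place one boundary between
each two consecutive numbers and one beyond each end. With these boundaries and
a small enough margin, the uniform distribution on the points
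$(\bi,y_\bi)\in\R^n\times\Y$ is $K$-separable. By~\eqref{eq:point}, there is a
2-layer network $G$ with $K$ hidden neurons that is within $\epsilon$ of
$f(y_\bi)$ on an open slab of $\R^n$ containing $\bi$, for every $\bi\in I$.

By Lemma~\ref{lem:count}, for large $\lambda$ the map $p$ sends each of the
finitely many regions $\X_\bi$ into its slab. Then
$\|G(p(x))-f(y_\bi)\|_\infty\le\epsilon$ on $\X_\bi$, as required. The number
of parameters is $\sum_s(d+2k_s)$ for $p$ and $n+(m+1)K$ for $G$.
\end{IEEEproof}

The proof is unchanged if we keep only the indices of regions with positive
probability, so $G$ needs only one hidden neuron for each such region. Taking
the one-hot encoding and $\epsilon=1/3$ gives the classification result.

\begin{corollary}
{\it Every $(k_1,\dots,k_n)$-separable distribution with $\delta$-margin is
classified correctly with probability one by a 4-layer network with
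$n(d+1)+2\sum_sk_s+(c+1)\prod_sk_s$ parameters.}
\end{corollary}

\section{Conclusion}

We proved both theorems of Min and Chung from two observations: their 2-layer
network averages a staircase, and a sum of sigmoids counts boundaries. The
first reduces the error analysis to a tail probability and gives the optimal
scaling factor $(\log3)/\delta$ for classification by that network. The second
reduces several projections to a finite dataset. As in~\cite{minchung}, the
projections and boundaries are assumed known, and we do not address how to
learn them from samples.

\appendix

\section*{Explicit Weights for Theorem~\ref{thm:many}}

The proofs above do not use this appendix. It shows that $u$ and $\lambda$ can
be given in closed form, using the mixed-radix numbering of~\cite{minchung}.

The proof of Thm.~\ref{thm:one} does not use the length of the projection
vector, so we may take $u_s=\prod_{r<s}k_r$. The numbers $u^T\bi$ are then $K$
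consecutive integers. Place the boundaries at the adjacent half-integers, with
margin $1/4$, and let $\lambda=\log(4nK)/\delta$. For $x\in\X_\bi$, each term
of~\eqref{eq:count} differs from its limit by less than $e^{-\lambda\delta}$.
Since $u_sk_s\le K$,
\[
|u^Tp(x)-u^T\bi|<\sum_{s=1}^nu_sk_se^{-\lambda\delta}\le\frac14 ,
\]
so $p(x)$ lies in the slab of $\bi$.

If each factor $u_s$ is moved into the output weights of $p^s$, the same
inequality says that $(p(x),y)$ is $K$-separable with margin $1/(4\sqrt n)$
along $(1,\dots,1)^T/\sqrt n$. This recovers the intermediate result
\cite[Lemma~III.1]{minchung} as well.

\end{document}
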